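\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\muhat}{\widehat{\mu}}

\title{Multiplayer bandits\\ with more players than arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic multiplayer bandits in which $m$ players share $K<m$ arms for $T$ rounds and everybody must pull an arm in every round. Colliding players earn nothing, so the surplus players have to be kept on the worst arm, where they observe only zeros. The best previous regret bound for this problem is exponential in $m/K$. For every fixed $K$, we determine the minimax regret up to a constant factor for all $T\ge m>K$. If collisions are observed, it is $\Theta(\sqrt T+m)$. If they are not, it is $\Theta(\sqrt T+m\Phi)$, where $\Phi$ is an explicit function that is bounded for $T\le m^{1.99}$ and has order $\log\log\log m$ for $T\ge m^2/\log m$. In particular, hiding the collisions changes the order of the minimax regret. We also give algorithms with logarithmic regret.
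\end{abstract}

\noindent MSC2020 subject classification: Primary: 68Q32; Secondary: 62L05, 68W15.

\section{Introduction.}
In a multiplayer bandit problem, several players repeatedly choose among arms with unknown mean rewards. A player who has an arm to herself collects its reward. Players who choose the same arm \emph{collide} and collect nothing. They want to maximize their total reward, but they cannot talk to each other. The usual example is a set of radios sharing channels of unknown quality.

Nearly all of the theory assumes that there are enough arms for everyone. Lugosi and Mehrabian~\cite[Section~5.3]{LM} briefly considered the opposite case. There, the best the players can do is to put one player on each arm except the worst, and to park everybody else on the worst arm. Lugosi and Mehrabian proved a regret bound that is logarithmic in the number of rounds and exponential in the number of players per arm. We ask: \emph{how much regret does one surplus player really cost?}

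The surplus players do not make the statistical problem harder, since all arms but one can be observed in every round. The trouble is that they are deaf. A parked player receives zero whatever the others do, yet she must move if her arm turns out not to be the worst. A single player who fails to move spoils an arm for everybody.

The answer depends on whether the players can tell a collision from an unlucky draw. We prove the following for any fixed number of arms.
\begin{enumerate}
\item Without collision information, $m$ players can be coordinated at a cost of $O(\log\log\log m)$ per player, with no prior knowledge about the means.
\item The triple logarithm is necessary, even if the players have identifiers and shared randomness.
\item With collision information, the cost per player is constant.
\end{enumerate}

\subsection{Models and results.}
Let $T\ge m>K\ge2$ be integers and write $[n]=\{1,\dots,n\}$. In round $t\in[T]$, arm $i\in[K]$ has a reward $Y_{i,t}\in[0,1]$ with mean $\mu_i$. The reward vectors of different rounds are independent and identically distributed. In every round, each of the $m$ players pulls an arm. We call an arm \emph{used} if exactly one player pulls it, and \emph{unused} otherwise. The player on a used arm $i$ receives $Y_{i,t}$, and all other players receive $0$.

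In the model \emph{without collision information}, a player observes only what she receives. In the model \emph{with collision information}, she also learns whether she was alone. The players know $m$, $K$ and $T$, and they have common names for the arms (Section~\ref{sec:assumptions} shows that this is needed).

Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and the largest mean, let $\Delta_i=\mu_i-\mu_{\min}$, and let $\Delta$ be the difference between the two smallest means. Some arm is unused in every round, and the regret defined in~\cite{LM} can be written as
\begin{equation}\label{eq:regret}
\textnormal{Regret}=\sum_{t\in[T]}\Bigl(\sum_{i\text{ unused in round }t}\mu_i\;-\;\mu_{\min}\Bigr).
\end{equation}
Each round contributes between $0$ and $K\mu_{\max}$. The \emph{minimax regret} is the least expected regret that an algorithm can guarantee on all instances.

In our upper bounds, all players run the same program and use only private randomness. Our lower bounds allow different programs and shared randomness. Logarithms are natural, and implied constants are absolute unless we say otherwise. Define
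\[
\rho=16+\frac{\log m}{\log(2+m^2/T)},\qquad \Phi=\log\log\rho,\qquad \Phi^*=\log\log(16+\log m).
\]
Both $\Phi$ and $\Phi^*$ are at least $1$. For large $m$, the quantity $\Phi^*$ has order $\log\log\log m$, and so does $\Phi$ when $T\ge m^2/\log^2m$.

\begin{theorem}\label{thm:upper}
Without collision information,

\noindent(a) there is an algorithm whose expected regret is $O(K^3(\sqrt T+m\Phi))$;

\noindent(b) there is an algorithm whose expected regret is
\[
O\bigl(K^3(m\Phi^*+\log^2m\,\log T)+K\log (T)/\Delta\bigr).
\]
\end{theorem}

For comparison, the bound in~\cite{LM} is $O(mKe^{4m/K}\log(T)/\Delta^2)$. The triple logarithm in Theorem~\ref{thm:upper} might be mistaken for an artifact of the analysis. Our main result is that it cannot be removed.

\begin{theorem}\label{thm:lower}
Let $K\le\sqrt m$. For every algorithm without collision information, there is an instance with Bernoulli rewards and $\Delta\ge1/\sqrt T$ on which the expected regret is $\Omega(m\Phi)$.
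\end{theorem}

Theorem~\ref{thm:lower} also shows that the term $m\Phi^*$ is needed in Theorem~\ref{thm:upper}(b). To see this, take $T=m^2$ and apply the theorem to the first $\lfloor m^2/\log^2m\rfloor$ rounds. The resulting instance has $\log(T)/\Delta\le2m$, while its regret is $\Omega(m\Phi^*)$.

\begin{theorem}\label{thm:sensing}
With collision information,

\noindent(a) there is an algorithm whose expected regret is $O(K^2(\sqrt T+m))$, and one whose expected regret is $O(K^2(m+\log m\,\log T)+K\log(T)/\Delta)$;

\noindent(b) every algorithm has expected regret at least $(m-K)/6$ on some Bernoulli instance with $\Delta=1$, and expected regret $\Omega(\sqrt T)$ on some Bernoulli instance.
\end{theorem}

\begin{corollary}
Fix $K$. Up to factors depending only on $K$, for all $T\ge m>K$, the minimax regret is $\sqrt T+m$ with collision information and $\sqrt T+m\Phi$ without it. For $T=m^2$, these have orders $m$ and $m\log\log\log m$, respectively.
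\end{corollary}

Here is where the three logarithms come from. Suppose that $T=m^2$ and we aim at regret close to $m$. A gap $\Delta$ becomes visible after about $1/\Delta^2$ rounds, and the parked players must react within about $m/\Delta$ rounds. So they must check for news around the rounds $m,m^{3/2},m^{7/4},\dots$, which makes $B\approx\log\log m$ checks. A check that brings no news can be free, because the players can take turns on a good arm. News is announced by colliding with them during their turns. However, $x$ collisions look just like $x$ unlucky draws, which have probability $2^{-x}$ when the mean is $1/2$. To keep the false alarms in $B$ checks affordable, we need $x\approx\log B$ collisions per player. The main work in Theorem~\ref{thm:lower} is to show that no other way of signalling does better.

We have not optimized the powers of $K$. When $m$ is close to $K$ and $\Delta$ is constant, the bound in~\cite{LM} has a smaller power than ours. We leave open the correct dependence on $K$, as well as the case of unknown $m$.

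Section~\ref{sec:related} discusses earlier work. The three theorems are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:sensing}, and Section~\ref{sec:assumptions} considers variants of the model.

\section{Related work.}\label{sec:related}

\subsection{More players than arms.}
To our knowledge, the only earlier guarantee for our model is the bound of Lugosi and Mehrabian quoted above. Their players explore uniformly at random, so a pull escapes collision with exponentially small probability. They give no gap-free bound and no lower bound for this model.

Other papers accommodate many players by changing the rules. Bande and Veeravalli~\cite{BV} let colliding players earn positive rewards. In the model studied by Richard, Boursier and Perchet~\cite{RBP}, each player is active only with some probability and a central agent assigns the arms. In neither case do the players have to be kept on an arm where they observe nothing.

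\subsection{Fewer players than arms.}
This case is surveyed in~\cite{survey}. Boursier and Perchet~\cite{SIC} used deliberate collisions as messages. Wang et al.~\cite{DPE} matched the centralized asymptotic regret, given collision information, by leaving exploration to a leader. Without collision information, the bounds of~\cite{LM} were improved or extended in~\cite{SIC,ECSIC,HCT,PBJ,BBS}, and Gan~\cite{Gan} recently obtained square-root regret even for adversarial rewards. We know of no earlier proof that the two feedback models can have minimax regrets of different orders for bounded stochastic rewards.

The closest of these papers in technique is that of Huang, Combes and Trinh~\cite{HCT}. We borrow two of their ideas. The players agree on one good arm by letting any doubter block it, and they play the musical chairs of Rosenski, Shamir and Szlak~\cite{RSS} on time slots of that arm. Their protocol makes every single transmission reliable, which costs at least order $\log T$ per player and is too expensive for our purposes.

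\subsection{Batched bandits and contention resolution.}
Cesa-Bianchi, Dekel and Shamir~\cite{CDS} and Perchet et al.~\cite{PRCS} showed that a learner who rarely changes her plan needs about $\log\log T$ changes to have regret close to $\sqrt T$. We use their doubly exponential grid of times in both the upper and the lower bound. The confidence levels in Theorem~\ref{thm:upper}(a) follow the idea of Auer and Ortner~\cite{AO}. Our Sawtooth subroutine adapts a known contention resolution method~\cite{GT,BFHKL} to a noisy channel.

\section{Proof of Theorem~\ref{thm:upper}.}\label{sec:upper}
One player, the leader, does all the learning. After each epoch, the other players find out whether they have to move. Most of them find out by a method that is unreliable but almost free when there is no news. The remaining few use a reliable method that costs the same whether or not there is news.

We may assume that $\mu_{\max}>0$. We may also assume that the rewards lie in $\{0,1\}$, since each player can replace a reward $r$ by a Bernoulli variable with mean $r$. Put
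\[
\ell=\lceil4\log T\rceil,\qquad\lambda=\lceil\log_2m\rceil+1,\qquad g=\ell\lambda .
\]
Besides Hoeffding's inequality, we use two standard forms of the Chernoff bound.

\begin{proposition}\label{prop:chernoff}
(a) Suppose trials are performed until a stopping time, and each succeeds with conditional probability at least $p$ given the past. The probability that $N$ trials are performed and fewer than $Np/2$ of them succeed is at most $e^{-Np/8}$.

\noindent(b) If $X$ is a sum of independent indicators and $a>0$, then $\P\{X\ge a\}\le(e\,\E X/a)^a$.
\end{proposition}

\subsection{The Sawtooth subroutine.}
All communication takes place on one arm $c$, the \emph{channel}. A player has a \emph{success} when she pulls $c$ and receives $1$; this proves that nobody else pulled $c$. A player who has no other instruction \emph{rests}, that is, pulls an arm different from $c$.

The subroutine Sawtooth$(c,L,n,q)$, where $n\le m$, is run by a set of \emph{contenders}. It has one stage for each $k=2^{\lceil\log_2n\rceil},\dots,4,2,1$, and stage $k$ lasts $48L(kq+\ell)$ rounds. In each of these rounds, each contender pulls $c$ with probability $1/k$ and rests otherwise. A contender \emph{withdraws} once she has had $q$ successes. The subroutine lasts at most $48L(4nq+g)$ rounds.

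\begin{lemma}\label{lem:sawtooth}
Suppose that $\mu_c\ge1/L$ and that only contenders pull $c$. If stage $k$ begins with at most $k$ contenders, then with probability at least $1-e^{-\ell}$ it ends with at most $k/2$.
\end{lemma}
\begin{proof}
While there are $j\in(k/2,k]$ contenders, a round produces a success with probability
\begin{equation}\label{eq:success}
\mu_c\,\frac jk\Bigl(1-\frac1k\Bigr)^{j-1}\ge\frac1{2eL}\ge\frac1{6L}.
\end{equation}
If more than $k/2$ contenders remain at the end, the stage has had fewer than $kq$ successes. Apply Proposition~\ref{prop:chernoff}(a) with $Np=8(kq+\ell)$.
\end{proof}

Thus, if there are at most $n$ contenders and no stage fails, all of them withdraw.

\subsection{The algorithm.}
The algorithm has five phases. The first produces a channel $c$ and a number $L$. The others depend on a \emph{schedule}, which all players compute from $m,K,T$ and $L$. It consists of an integer $B\ge2$, sample sizes $s_1,s_2,\dots$, and accuracies satisfying
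\begin{equation}\label{eq:halving}
\eps_0=1/L,\qquad\eps_b\le\eps_{b-1}/2 .
\end{equation}
The two parts of the theorem differ only in the schedule. Put
\[
h=\lceil\log(2B^2)\rceil,\qquad u=\lceil m/B^2\rceil+\ell .
\]

\paragraph{Phase 1: finding a channel.}
For $L_0=1,2,4,\dots$, and for each $c\in[K]$ in turn, the players make two calls. First, everybody contends in Sawtooth$(c,L_0,m,q)$, where $q=\lceil g/m\rceil$. Then those who withdrew contend in Sawtooth$(c,2000L_0,m,1)$, while all others pull $c$ in every round. A contender who has a success in the second call leaves Phase~1 at the end of that call, with channel $c$ and $L=2000L_0$.

\paragraph{Phase 2: electing officers.}
For $k=1,\dots,K-1$, an election of $3L\ell$ rounds is held. In each round, each player not yet elected pulls $c$ with probability $1/(m-k+1)$. A player who has a success becomes \emph{officer} $k$ and pulls $c$ until this election is over. Officer $1$ is the \emph{leader}. The $M=m-K+1\ge2$ players who are not elected form the \emph{crowd}.

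\paragraph{Phase 3: seating most of the crowd.}
A \emph{frame} is a block of $M$ rounds, and the $M$ positions in a frame are called \emph{seats}. There is a stage of $96L$ frames for each power of two $k$ with $u<k\le2^{\lceil\log_2M\rceil}$, in decreasing order. A crowd member who owns a seat pulls $c$ at her seat. One who does not pulls $c$ with probability $1/k$ in every round, and on a success she becomes the owner of the current seat.

\paragraph{Phase 4: learning.}
For distinct arms $d$ and $a$, in \emph{formation} $(d,a)$ the crowd pulls $d$, the leader pulls $a$, and officers $2,\dots,K-1$ pull the other arms in increasing order. A round in this formation has regret $\Delta_d$.

The leader keeps a set of \emph{surviving} arms, initially $[K]$. Every player stores an ordered \emph{pair} of arms, initially $(1,2)$. Epochs $b=1,2,\dots$ are run as long as the entries of the pair differ and the schedule is not exhausted.

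Epoch $b$ begins with \emph{sampling}. For each arm $a$, formation $(d,a)$ is played for $s_b$ rounds, where $d$ is the first entry of the pair that differs from $a$. Let $\muhat_a$ be the leader's average reward in these rounds. She discards every surviving arm whose estimate exceeds the smallest estimate of a surviving arm by more than $2\eps_b$.

There is \emph{news} if she has discarded an entry of the pair. In that case the new pair consists of two distinct survivors, or of the only survivor taken twice. Otherwise the new pair equals the old one. At most $K-1$ epochs have news. A \emph{label} is an element $(r,a)$ of $\{1,2\}\times[K]$, and it is \emph{true} if the $r$th entry of the new pair is $a$.

The epoch ends with an \emph{update} in three steps. Let $d$ be the first entry of the old pair that differs from $c$. In Steps 1 and 2, everybody follows formation $(d,c)$ except as stated.
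\begin{description}
\item[Step 1] lasts $hL$ frames. Every seat owner pulls $c$ at her seat. The leader pulls $c$ if there is news, and $d$ otherwise. An owner who has a success learns that there is no news.
\item[Step 2] has $hL$ frames for each label. Every owner who had no success in Step~1 pulls $c$ at her seat. The leader pulls $d$ if there is news and the label is true, and $c$ otherwise. An owner who has a success learns that the label is true.
\item[Step 3] has a call of Sawtooth$(c,L,\min\{m,9u+K\},1)$ for each label. The contenders are all players who did not know the new pair after Step~2. The leader rests if the label is true, and pulls $c$ otherwise. A contender who has a success learns that the label is true.
\end{description}
The lengths of the steps do not depend on whether there is news.

\paragraph{Phase 5: exploitation.}
Until the game ends, the players use a fixed formation with the crowd on the first entry of the pair.

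\subsection{The cost of coordination.}
In a round of sampling, of Steps 1 and 2, or of Phase 5, we call $\Delta_d$ the \emph{parking regret} of the round. All remaining regret is \emph{overhead}.

\begin{lemma}\label{lem:overhead}
With probability $1-O(T^{-3})$, the following hold for as long as the game lasts.

\noindent(i) All players leave Phase 1 together, and $1/\mu_c\le L\le4000/\mu_{\max}$.

\noindent(ii) Each election has exactly one winner, no seat has two owners, and at most $u$ crowd members are left without a seat.

\noindent(iii) After each update, every player knows the new pair.

\noindent(iv) If $n$ updates are started, the overhead is $O(K^2mh+K^2g+nU)$, where
\[
U=K^2(m/B+K+gh).
\]
\end{lemma}
\begin{proof}
We exclude several bad events. Each has conditional probability at most $e^{-\ell}\le T^{-4}$ if no earlier one has occurred, and $O(T)$ of them concern calls, stages or steps that start during the game. To begin with, we exclude the failure of any stage that satisfies the hypotheses of Lemma~\ref{lem:sawtooth}.

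(i) Consider the two calls for given $L_0$ and $c$. If somebody does not withdraw from the first, she blocks the second, and nobody leaves Phase~1. Otherwise, arm $c$ has produced $mq\ge g$ ones in at most $240L_0mq$ rounds. If $\mu_c<1/(2000L_0)$, this has probability at most $(240e/2000)^{mq}\le e^{-\ell}$ by Proposition~\ref{prop:chernoff}(b), and we exclude it. So $\mu_c\ge1/(2000L_0)$, and everybody has a success in the second call.

By Lemma~\ref{lem:sawtooth}, the phase ends at the latest when $c$ is a best arm and $L_0$ first reaches $1/\mu_{\max}$. Hence $L\le4000/\mu_{\max}$, and the phase lasts $O(KL(m+g))$ rounds.

(ii) The winner of an election blocks all later successes in it. The probability of no winner is at most $(1-1/(eL))^{3L\ell}\le e^{-\ell}$.

Likewise, an owner blocks her seat. So no seat has two owners, and there are as many free seats as unseated crowd members. Suppose stage $k$ of Phase~3 begins with at most $k$ unseated members and ends with more than $k/2$. Then at least $48Lk$ of its rounds took place at free seats. Each of these seated a player with conditional probability at least $1/(6L)$, by~\eqref{eq:success}, yet fewer than $k$ players were seated. By Proposition~\ref{prop:chernoff}(a), this has probability at most $e^{-k}\le e^{-\ell}$. The last stage has $k/2\le u$, and if there is no stage then $M\le u$.

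(iii) A success is impossible while the leader pulls $c$, so no player draws a false conclusion. If there is no news, each owner is alone on $c$ for $hL$ rounds of Step~1. If there is news, she is alone on $c$ for $hL$ rounds of Step~2 for each of the two true labels. Either way, she fails to learn the new pair with probability at most $2e^{-h}\le B^{-2}$, independently of the other owners.

The probability that $8u$ or more owners fail is at most $(e/8)^{8u}\le e^{-\ell}$. Excluding this, and adding the unseated players and the officers, Step~3 has at most $9u+K$ contenders. By Lemma~\ref{lem:sawtooth}, each of them learns both true labels.

(iv) By (i), any round costs $O(K/L)$, and leaving $c$ unused for a round costs $O(1/L)$. Phase~1 therefore costs $O(K^2(m+g))$ and Phase~2 costs $O(K^2\ell)$. Phase~3 has $O(\log B)$ stages and costs $O(Kmh)$.

In Steps 1 and 2, all arms other than $c$ and $d$ are used, so overhead arises only when $c$ is unused. These steps last $(2K+1)hLM$ rounds, so the epochs with news contribute $O(K^2mh)$ altogether. Without news, $c$ is unused only at the at most $u$ free seats in Step~1, and at the seats of the at most $8u$ unlucky owners in Step~2. This costs $O(Kuh)=O(U)$ per update. Finally, Step~3 lasts $O(KL(u+K+g))$ rounds, so it also costs $O(U)$ per update.
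\end{proof}

The regret never exceeds $KT$, so the exceptional event of Lemma~\ref{lem:overhead} adds $O(1)$ to its expectation. We disregard this event from now on, and we condition on the outcome of Phases 1--3. Call epoch $b$ \emph{accurate} if $|\muhat_a-\mu_a|\le\eps_b$ for every arm $a$.

\begin{lemma}\label{lem:parking}
Suppose that epochs $1,\dots,b-1$ are accurate. Then every arm of mean $\mu_{\min}$ survives them, and every arm $i$ that survives them has $\Delta_i=O(\eps_{b-1})$. The parking regret of the update of epoch $b$ is $O(Kmh2^{-b})$.
\end{lemma}
\begin{proof}
In an accurate epoch $b'$, the estimate of a worst arm exceeds no other estimate by more than $2\eps_{b'}$, so this arm survives. Comparison with it eliminates every arm with $\Delta_i>4\eps_{b'}$. For $b=1$, we have $\Delta_i\le\mu_{\max}\le4000\eps_0$. The last claim holds because the pair consists of survivors, Steps 1 and 2 last $O(KhLm)$ rounds, and $\eps_{b-1}\le2^{1-b}/L$.
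\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(a).}\label{sec:a}
Let $A=m+\sqrt T$, and define
\[
z_0=A/L,\qquad z_b=z_{b-1}^{2/3},\qquad\eps_b=z_b/A,\qquad s_b=\lceil\log(Kz_{b-1})/\eps_b^2\rceil .
\]
Epoch $b$ is scheduled if $z_{b-1}\ge8A^2/T$. For such $b$ we have $z_{b-1}\ge8$, and hence $z_b\le z_{b-1}/2$, as~\eqref{eq:halving} requires. Let $n$ be the number of scheduled epochs, and let $B=\max\{2,n\}$.

We start with the overhead. Since $z_b\le A^{(2/3)^b}$ and $8A^2/T\ge2+m^2/T$, either $n=0$ or
\[
(3/2)^{n-1}\le\frac{\log A}{\log(2+m^2/T)} .
\]
In particular $B=O(\log T)$, so $Bgh=O(\sqrt T)$. If $T\le m^4$, then $\log A\le3\log m$, which gives $B=O(\log\rho)$ and $h=O(\Phi)$. If $T>m^4$, then $mh=O(\sqrt T)$. In both cases, Lemma~\ref{lem:overhead} bounds the overhead by $O(K^2m\Phi+K^3\sqrt T)$.

We turn to the parking regret. By Hoeffding's inequality, epoch $b$ is the first inaccurate epoch with probability at most $2K(Kz_{b-1})^{-2}\le z_{b-1}^{-2}$. If it is, Lemma~\ref{lem:parking} shows that the parking regret from its start until the end of the game is $O(T\eps_{b-1})=O(Az_{b-1})$. In expectation, this contributes $O(A\sum_{b\le n}1/z_{b-1})=O(A)$.

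Before the first inaccurate epoch, the updates have total parking regret $O(Kmh)$, and sampling costs
\[
O\Bigl(\sum_{b\le n}Ks_b\eps_{b-1}\Bigr)=O\Bigl(KA\sum_{b\le n}z_{b-1}^{-1/3}\log(Kz_{b-1})\Bigr)=O(KA\log K).
\]
If all epochs are accurate, Phase~5 begins either with a single survivor, which is a worst arm, or after all $n$ epochs. It then costs $O(T\eps_n)=O(A)$, because $z_n<8A^2/T$. Adding these bounds proves part (a).\qed

\subsection{Proof of Theorem~\ref{thm:upper}(b).}\label{sec:b}
This time infinitely many epochs are scheduled, with
\[
\eps_b=\min\Bigl\{\frac{\eps_{b-1}}2,\sqrt{\frac{\eps_{b-1}\ell}m}\Bigr\},\qquad s_b=\lceil\ell/\eps_b^2\rceil,\qquad B=\lceil\log_2\log_2m\rceil+1 .
\]
Thus $h=O(\Phi^*)$. The probability that some epoch is inaccurate is at most $2KTe^{-2\ell}$, which contributes $O(1)$ to the expected regret. So assume that all epochs are accurate. By Lemma~\ref{lem:parking}, the crowd is parked on arm $i$ in epoch $b$ only if $\Delta_i=O(\eps_{b-1})$. Since the pair has distinct entries, epoch $b$ takes place only if $\Delta=O(\eps_{b-1})$.

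The number of sampling rounds in epoch $b$ is
\[
Ks_b\le8K(\ell/\eps_{b-1}^2+m/\eps_{b-1}).
\]
Summing geometric series, the sampling rounds with the crowd on a given arm $i$ with $\Delta_i\ge\ell/m$ cost $O(K\ell/\Delta_i+Km)=O(Km)$ in total. Every other sampling round of epoch $b$ costs $O(\min\{\eps_{b-1},\ell/m\})$. Such rounds contribute $O(K\ell/\eps_{b-1})$ in epoch $b$, and $O(K\ell/\Delta)$ over all epochs. Including the updates, the parking regret is $O(K^2m+Kmh+K\ell/\Delta)$.

It remains to bound the term $nU$ in Lemma~\ref{lem:overhead}. The numbers $y_b=\eps_bm/\ell$ satisfy $y_0\le m$ and $y_b=\min\{y_{b-1}/2,\sqrt{y_{b-1}}\}$. Hence $y_{B-1}\le2$ and $y_B\le1$, and so
\[
\ell/\eps_b\ge2^{b-B}\max\{m,\ell\}\qquad\text{for all }b\ge B .
\]
On the other hand, $U\le3K^2\lambda h\max\{m,\ell\}$. It follows that $U\le\ell/\eps_{b-1}$ for all but the first $O(B+\log K)$ epochs, and the later epochs together contribute $O(\ell/\Delta)$. The first ones contribute
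\[
O((B+\log K)U)=O(K^3(m+Bgh))=O(K^3(m+\log^2m\,\log T)).
\]
This proves part (b).\qed

\section{Proof of Theorem~\ref{thm:lower}.}\label{sec:lower}
The \emph{waste} $w_t\ge0$ of round $t$ is the number of unused arms minus one. The key step is the next lemma. It says that a protocol that wastes $\eps$ per player on average parks the players according to a fixed timetable, and that departing from this timetable costs order $\log(1/\eps)$ per player.

\begin{lemma}\label{lem:rigid}
Let $\eps>0$ be smaller than a suitable absolute constant, and let $2\le K\le\eps m$. Suppose the arms are independent and Bernoulli with means in $(0,1/2]$. Consider $m$ deterministic players without collision information, who play for $n\le m^2$ rounds with total waste $W$, and assume that $\E W\le\eps m$.

Then there are a deterministic set $G\subseteq[n]$ with $|G|\ge n-m$ and deterministic arms $(d_t)_{t\in G}$ such that
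\[
\P\Bigl\{W\le\frac m{16}\log\frac1\eps,\text{ and for some }t\in G\text{ there is no collision on }d_t\text{ in round }t\Bigr\}\le e^{-m}.
\]
\end{lemma}

The difficulty is that one collision can affect many players while adding only one unit of waste. To control this, we compare the players with independent processes that we call ghosts. We first show that a protocol with little waste stays close to its ghosts. We then show that a departure from the timetable forces a large deviation of the ghosts, whose probability can be at most doubled by each additional unit of waste.

\subsection{Ghosts.}
Let $\xi=(\xi_{j,i,t})$ be an array of independent Bernoulli variables with $\E\xi_{j,i,t}=\mu_i$, and write $\xi_j$ for the part belonging to player $j$. We let player $j$ receive $\xi_{j,i,t}$ when she is alone on arm $i$ in round $t$. This does not change the law of the play.

A \emph{slot} is a pair $(i,t)$ consisting of an arm and a round. Each slot will be declared \emph{open} or \emph{closed}, deterministically. \emph{Ghost} $j$ runs the program of player $j$ in isolation. It receives $\xi_{j,i,t}$ when it pulls an open slot $(i,t)$, and $0$ when it pulls a closed slot. Every ghost is initially \emph{alive}; a ghost that dies keeps playing but remains dead. For $t=1,\dots,n$, we make the following definitions in order.
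\begin{enumerate}
\item The \emph{load} of slot $(i,t)$ is the expected number of living ghosts that pull it. The slot is closed if its load exceeds $32$, and open otherwise.
\item Two living ghosts \emph{meet} if they pull the same open slot. Let $D_{j,t}$ be the number of distinct ghosts that ghost $j$ has met up to and including round $t$.
\item Player $j$ is \emph{faithful} in round $t$ if her ghost is alive and she has not been hit before. A faithful player is \emph{hit} if she collides on an open slot or is alone on a closed slot.
\item Put
\[
\theta_{j,t}=\E[D_{j,t}\mid\xi_j],\qquad\pi_{j,t}=\P\{\text{player $j$ is hit by round $t$}\mid\xi_j\}.
\]
A living ghost $j$ \emph{survives} round $t$ if $\theta_{j,t}<\sqrt\eps$ and $\pi_{j,t}<1/32$. Otherwise it \emph{dies} at the end of the round.
\end{enumerate}
We set $\theta_{j,0}=\pi_{j,0}=0$. Two facts follow by induction on $t$. First, the arm that ghost $j$ pulls in round $t$, and whether it survives that round, are functions of the entries of $\xi_j$ from earlier rounds. In particular, \emph{the ghosts are independent}. Second, a faithful player has received the same rewards as her ghost, and so she pulls the same arm.

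Let $k_t$ be the number of closed slots in round $t$, and let $\kappa=\sum_{t:k_t\ge2}k_t$.

\begin{lemma}\label{lem:closed}
We have $\kappa\le4\eps m$.
\end{lemma}
\begin{proof}
Take a closed slot in round $t$, with load $\nu>32$. Let $V$ be the number of living ghosts on it, and let $V'$ be the number of these whose players were hit before round $t$. Since $V$ is a sum of independent indicators, Chebyshev's inequality gives $\P\{V\le\nu/2\}\le4/\nu\le1/8$. Every living ghost has $\pi_{j,t-1}<1/32$, so $\E V'\le\nu/32$ and $\P\{V'\ge\nu/4\}\le1/8$.

Hence, with probability at least $3/4$, more than $\nu/4$ faithful players pull the slot, and they collide. If $k_t\ge2$, we get $\E w_t\ge3k_t/4-1\ge k_t/4$. Now sum over $t$.
\end{proof}

\begin{lemma}\label{lem:deaths}
The expected number of ghosts that die is $O(\sqrt\eps\,m)$.
\end{lemma}
\begin{proof}
Let $Z$ be the number of players who are hit, and let $N$ be the number of slots on which somebody is hit. Put $D_j=D_{j,n}$ and $D=\sum_jD_j$. We prove three inequalities between these quantities.

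For the first, we distinguish three kinds of rounds. A hit requires a collision or a closed slot, so a round with $k_t\ge2$ contributes at most $w_t+1+k_t\le w_t+2k_t$ to $N$. A round with $k_t=1$ and a collision on its closed slot contributes at most $w_t$. In any other round, there is no collision on a closed slot, so every faithful player is hit unless she is alone on an open slot. The first such round contributes at most $K$ and leaves at most $K$ faithful players, so at most $K$ hits follow it. Thus $N\le W+2\kappa+2K$, and by Lemma~\ref{lem:closed},
\begin{equation}\label{eq:N}
\E N\le11\eps m .
\end{equation}

Next, let $Z_s$ players be hit on slot $s$. If $Z_s\ge2$, the slot is open and the ghosts of these players meet one another. No player is hit twice, so $\sum_sZ_s(Z_s-1)\le D$. The Cauchy--Schwarz inequality gives $Z^2\le N\sum_sZ_s^2\le N(Z+D)$, and a second application gives
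\begin{equation}\label{eq:Z}
(\E Z)^2\le\E N\,(\E Z+\E D).
\end{equation}

Finally, by independence, $\theta_{j,t}-\theta_{j,t-1}$ is at most the load of an open slot, hence at most $32$. Ghost $j$ makes no more meetings once $\theta_{j,t}\ge\sqrt\eps$, so $\theta_{j,n}\le33$. Given $\xi_j$, the variable $D_j$ is a sum of independent indicators with mean $\theta_{j,n}$, and therefore $\E D_j^2\le34\,\E D_j$. Whenever two ghosts meet, one of their players has already been hit, or else both are faithful and are hit now. Consequently,
\[
\E D\le2\,\E\sum_{j\text{ hit}}D_j\le2\Bigl(\E Z\sum_j\E D_j^2\Bigr)^{1/2}\le2\,(34\,\E Z\,\E D)^{1/2},
\]
that is,
\begin{equation}\label{eq:D}
\E D\le136\,\E Z .
\end{equation}

Inequalities \eqref{eq:Z} and \eqref{eq:D} give $\E Z\le137\,\E N$. By~\eqref{eq:N}, both $\E Z$ and $\E D$ are $O(\eps m)$. If ghost $j$ dies, then $\theta_{j,n}\ge\sqrt\eps$ or $\pi_{j,n}\ge1/32$. By Markov's inequality, the expected number of deaths is at most $\E D/\sqrt\eps+32\,\E Z=O(\sqrt\eps\,m)$.
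\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}.}
The open slots of a round have total load at most $32K\le32\eps m$. So, by Lemma~\ref{lem:deaths}, there is $\eta=O(\sqrt\eps)$ such that $\eta m$ bounds both the expected number of deaths and, in every round, the expected number of ghosts, living or dead, on open slots. For small $\eps$ we have $\eta<1$, so every round has a closed slot.

Let $G=\{t:k_t=1\}$, and for $t\in G$ let $(d_t,t)$ be the closed slot of round $t$. At most $\kappa\le m$ rounds lie outside $G$. Write $x=\frac1{16}\log(1/\eps)$, and let $\mathcal E$ be the event in the statement of the lemma.

\paragraph{A rare event for the ghosts.}
Call a meeting \emph{quiet} if both ghosts survive the round in which it occurs. Let $\mathcal A$ be the set of arrays for which at least one of the following holds:
\begin{enumerate}
\item[(A1)] in some round $t\in G$, at least $m/4$ ghosts do not pull $d_t$;
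\item[(A2)] at least $m/4$ ghosts die;
\item[(A3)] at least $m/4$ ghosts have a quiet meeting.
\end{enumerate}
By independence and Proposition~\ref{prop:chernoff}(b), the probability of (A1) or (A2) is at most $(n+1)(4e\eta)^{m/4}$.

Suppose (A3) holds. By two-coloring a spanning forest of the graph of quiet meetings, we find a set $S$ of ghosts such that at least $m/8$ ghosts outside $S$ have a quiet meeting with a member of $S$. Now fix $S$ and condition on $(\xi_v)_{v\in S}$. For $v\in S$, let $\sigma_v$ be the last round that $v$ survives, or $0$ if there is none. For $j\notin S$, consider the event that $j$ meets some $v\in S$ by round $\sigma_v$. These events are conditionally independent, and their conditional probabilities sum to at most $\sum_{v\in S}\theta_{v,\sigma_v}\le\sqrt\eps\,m$. A union bound over $S$ shows that (A3) has probability at most $2^m(8e\sqrt\eps)^{m/8}$.

Since $m\ge2/\eps$ is large, we have $n+1\le2^m$. So, for an absolute constant $C$,
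\begin{equation}\label{eq:rare}
\P\{\xi\in\mathcal A\}\le(C\eps)^{m/16}.
\end{equation}

\paragraph{A modified array.}
Run the real game on $\xi$. Let $\tau$ be the first round $t\in G$ with no collision on $d_t$, or $n+1$ if there is none. Round by round, we turn $\xi$ into an array $\xi'$ by setting some entries to zero, and we run the ghosts on $\xi'$. They use the same open slots, and the same functions $\theta_{j,t}$ and $\pi_{j,t}$, now evaluated at $\xi'_j$.

Initially every player is \emph{tracked}. In a round $t<\tau$, we stop tracking a player if she is alone on a closed slot, or her ghost dies, or her ghost has a quiet meeting. If a player $j$ remains tracked and collides on an open slot $(i,t)$, we set $\xi'_{j,i,t}=0$ and call this an \emph{overwrite}. All other entries are copied from $\xi$.

By induction, a player who remains tracked has received the same rewards as her ghost. Indeed, on a closed slot both receive $0$. On an open slot, both receive $\xi_{j,i,t}$ if she is alone, and both receive $0$ otherwise.

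Each slot has at most one overwrite, because the ghosts of two players who remain tracked on the same open slot would have a quiet meeting. Before round $\tau$, the number of open slots with a collision is at most $w_t$ if $t\in G$, and at most $w_t+1$ otherwise. So the total number $J$ of overwrites is at most $W+m$.

Suppose that $\mathcal E$ occurs. Then $J\le(x+1)m$, and we claim that $\xi'\in\mathcal A$. At least $m-1$ players avoid $d_\tau$ in round $\tau$. At most $\kappa$ of them have been alone on a closed slot earlier, since this cannot have happened in a round of $G$. That leaves at least $m-1-\kappa\ge3m/4$ players. For each of them, either she is still tracked and her ghost avoids $d_\tau$, or her ghost has died, or it has had a quiet meeting. Hence one of (A1)--(A3) holds.

\paragraph{Comparing the two arrays.}
The positions overwritten in round $t$ are determined by the entries of $\xi$ from earlier rounds. Moreover, every entry of $\xi$ equals $0$ with probability at least $1/2$. Therefore, if round $t$ has $J_t$ overwrites, the conditional probability that the round-$t$ entries of $\xi'$ take prescribed values is at most $2^{J_t}$ times the corresponding probability for $\xi$. Conditioning successively on the rounds, we obtain
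\[
\E\bigl[2^{-J}\mathbf 1\{\xi'=\alpha\}\bigr]\le\P\{\xi=\alpha\}\qquad\text{for every array }\alpha .
\]
Summing over $\alpha\in\mathcal A$ and using~\eqref{eq:rare} gives
\[
\P\{\mathcal E\}\le2^{(x+1)m}(C\eps)^{m/16}=\bigl(2C^{1/16}\eps^{(1-\log2)/16}\bigr)^m .
\]
Since $\log2<1$, this is at most $e^{-m}$ when $\eps$ is small.\qed

\subsection{From Lemma~\ref{lem:rigid} to regret.}
For $i\in\{1,2\}$ and $0<\delta\le1/20$, let $I(i,\delta)$ be the instance with independent Bernoulli arms in which arm $i$ has mean $1/2-\delta$ and all other arms have mean $1/2$. By~\eqref{eq:regret}, the regret of round $t$ on this instance is
\begin{equation}\label{eq:round}
w_t/2+\delta\cdot\mathbf 1\{\text{arm $i$ is used in round }t\}.
\end{equation}
The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Thus, for two such instances with gaps at most $\delta$, the divergence between the laws of all rewards of $t$ rounds is at most $10\delta^2t$. If $\delta\le1/(20\sqrt t)$, Pinsker's inequality shows that their total variation distance is less than $1/8$.

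\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\rho$ is bounded by an absolute constant, the claim follows from Theorem~\ref{thm:sensing}(b), since $K\le\sqrt m\le m/2$. So assume that $\rho$ is large. Then $m$ is large too, because $\rho\le16+2\log m$. Put
\[
B=\Bigl\lfloor\frac{\log\rho}2\Bigr\rfloor,\qquad\eps=B^{-1/2},\qquad x=\frac1{16}\log\frac1\eps,\qquad a=m\log\rho .
\]
Note that $x=\Theta(\Phi)$ and $K\le\eps m$. For $b=0,\dots,B$, let
\[
t_b=\lfloor a^{2-2^{-b}}\rfloor,\qquad\delta_b=1/(20\sqrt{t_b}).
\]
Since $2^B\le\rho^{0.35}$ and $m=(2+m^2/T)^{\rho-16}$, we have
\[
a^{2^{-B}}\ge(2+m^2/T)^{\sqrt\rho}\ge400(\log\rho)^2(1+m^2/T).
\]
It follows that $t_B\le\min\{m^2,T\}/400$, so every $\delta_b$ is at least $1/\sqrt T$. Up to rounding, $t_b/t_{b-1}=a^{2^{-b}}$ and $t_b/\sqrt{t_{b-1}}=a$. Hence, for $b\in[B]$,
\begin{equation}\label{eq:grid}
t_{b-1}\ge m,\qquad4\le t_b/t_{b-1}\le2\sqrt a,\qquad\delta_{b-1}t_b\ge a/40 .
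\end{equation}

Fix an algorithm, and let $\P$ and $\E$ refer to the instance $I(1,\delta_B)$. We may assume that the expected regret on this instance is at most $xm/16$, as otherwise we are done. Let \emph{period} $b$ consist of the rounds $t_{b-1}+1,\dots,t_b$, and let $W_b$ be its waste. By~\eqref{eq:round}, there is $b\in[B]$ with $\E W_b\le xm/(8B)$.

Let $\mathcal H$ consist of all the randomness of the players and all rewards of the first $t_{b-1}$ rounds. Given $\mathcal H$, the players are deterministic. By Markov's inequality, $\E[W_b\mid\mathcal H]\le\eps m$ with probability at least $1-x/(8\sqrt B)\ge3/4$. Whenever this holds, we apply Lemma~\ref{lem:rigid} to period $b$. It gives a set $G$, arms $d_t$, and an event $\mathcal E$ with $\P\{\mathcal E\mid\mathcal H\}\le e^{-m}$. By~\eqref{eq:grid}, $|G|\ge t_b/2$.

For at least one $i\in\{1,2\}$, we have $d_t\ne i$ in at least half of the rounds of $G$. So we can fix $i$ and an event $F$, determined by $\mathcal H$ and with $\P\{F\}\ge3/8$, on which the lemma applies and $d_t\ne i$ for at least $t_b/4$ rounds $t\in G$.

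Let $\P'$ refer to the instance $I(i,\delta_{b-1})$. The bound on total variation gives $\P'\{F\}\ge1/4$. Given $\mathcal H$, the divergence of $\P'$ from $\P$ over period $b$ is at most $10\delta_{b-1}^2t_b\le\sqrt a$. By the data processing inequality, on $F$ we have
\[
\P'\{\mathcal E\mid\mathcal H\}\le\frac{\sqrt a+\log2}{m}\le\frac12 .
\]
Thus, with $\P'$-probability at least $1/8$, the event $F$ occurs and $\mathcal E$ does not.

There are then two possibilities. If $W_b>xm$, the regret is at least $xm/2$ by~\eqref{eq:round}. Otherwise, $d_t$ has a collision in every round $t\in G$. An arm of mean $1/2$ is then unused in at least $t_b/4$ rounds, and the regret is at least $\delta_{b-1}t_b/4\ge a/160\ge xm/2$. The expected regret on $I(i,\delta_{b-1})$ is therefore at least $xm/16=\Omega(m\Phi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sensing}.}\label{sec:sensing}

\subsection{Proof of Theorem~\ref{thm:sensing}(a).}
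We modify the algorithm of Section~\ref{sec:upper}. A success now means pulling $c$ without a collision, so for the purpose of communication every arm behaves as if its mean were $1$. We skip Phase~1, set $c=1$ and $L=1$, and keep Phase~2.

In Phase~3, all players except the leader contend in Sawtooth$(c,1,m,1)$, which lasts $N=O(m+g)$ rounds. Frames now have $N$ rounds, and a player's seat is the index of the round in which she had her success. In one further frame, every owner pulls $c$ at her seat and the leader pulls $c$ throughout. This tells the leader which seats are owned. As before, Phases 2 and 3 work with probability $1-O(T^{-3})$.

An update begins with one frame in formation $(d,c)$, modified as follows. Every owner pulls $c$ at her seat. The leader pulls $c$ at the free seats; at the owned seats she pulls $c$ if there is news and $d$ otherwise. Every player thereby learns, without error, whether there is news. If there is, one more such frame follows for each label, in which the leader avoids $c$ at the owned seats exactly when the label is true.

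Without news, an arm other than $d$ is unused only when an officer leaves it to visit her seat, so the update has overhead at most $K$. With news, each round has at most two unused arms besides $d$, so the overhead is $O(KN)$. Including Phases 2 and 3, the overhead with $n$ updates is $O(K^2(m+g)+nK)$. As in Lemma~\ref{lem:parking}, the update of epoch $b$ has parking regret $O(KN2^{-b})$ if the earlier epochs are accurate.

The rest of the parking regret is bounded exactly as before. With the schedule of Section~\ref{sec:a}, it is $O(K(m+\sqrt T)\log K)$, while $n$ and $g$ are $O(\sqrt T)$. With the schedule of Section~\ref{sec:b}, it is $O(K^2m+K\ell/\Delta)$, and $n=O(1/\Delta)$ because $\Delta=O(\eps_{n-1})=O(2^{-n})$. This gives the two bounds.\qed

\subsection{Proof of Theorem~\ref{thm:sensing}(b).}
Fix the randomness of the players and consider two runs. In run $i\in\{1,2\}$, arm $i$ always pays $0$ and all other arms always pay $1$. The regret of a round in run $i$ is the number of unused arms other than $i$. Let $r_t$ be the sum of the two regrets of round $t$. Call a player \emph{undecided} as long as her observations have been identical in the two runs. Such a player pulls the same arm in both.

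Consider a round $t$ that begins with more than $K$ undecided players. Two of them share an arm, which is unused in both runs, so $r_t\ge1$. A player who becomes decided was alone in at least one run, and hence is the only undecided player on her arm. If that arm is neither $1$ nor $2$, she must have collided in the other run, so her arm is counted in $r_t$. Thus at most $2+r_t\le3r_t$ players become decided. It follows that
\begin{equation}\label{eq:linear}
\sum_{t\in[T]}r_t\ge\min\{T,(m-K)/3\}.
\end{equation}
Averaging over the randomness and using $T\ge m$, we see that one of the two instances has expected regret at least $(m-K)/6$.

For the second claim, let $\delta=1/(20\sqrt T)$. By~\eqref{eq:round}, a round costs at least $\delta$ on $I(i,\delta)$ unless $i$ is the only unused arm. The laws of the play on $I(1,\delta)$ and $I(2,\delta)$ are within total variation distance $1/8$. So the two expected regrets sum to at least $7\delta T/8=\Omega(\sqrt T)$.\qed

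\section{Varying the assumptions.}\label{sec:assumptions}

\subsection{Short games.}
The assumption $T\ge m$ excludes only a trivial regime. For $T<m$, the regret is at most $KT$, while~\eqref{eq:linear} remains valid. Hence, for fixed $K$, the minimax regret has order $T$ in both feedback models.

\subsection{Players who may leave.}
Lugosi and Mehrabian also consider a variant in which a player may quit for good, so that the benchmark becomes $\sum_i\mu_i$ per round. With no collision information and no lower bound on the means, they obtain expected regret $O(Ke^{m/K}\sqrt{mT\log(TK)})$.

In this variant, the players can run our Phase~1 and then hold $K$ elections. Afterwards officer $k$ pulls arm $k$, and everybody else quits. By the proof of Lemma~\ref{lem:overhead}, the expected regret is $O(K^2(m+\log m\,\log T))$, uniformly over all instances.

\subsection{No common names for the arms.}
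The algorithm in~\cite{LM} does not use common names for the arms, and without them an exponential cost is unavoidable. Suppose that every arm always pays $1$, and that each player sees the arms through her own independent, uniformly random permutation.

Run each player's program on the feedback that she would get by always colliding. In any round, the arms chosen in this way are independent and uniform, so somebody is alone with probability at most $m(1-1/K)^{m-1}$. The real game agrees with this one until somebody is alone. Therefore, with probability at least $1/2$, nothing is earned in the first $\lfloor e^{(m-1)/K}/(2m)\rfloor$ rounds, even with collision information.

\end{document}
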